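\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\Ent}{\operatorname{Ent}}
\begin{document}

\title{A Dichotomy for Infinite-message Function Computation in Collocated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactive computation of a function of independent finite-alphabet sources in a collocated network is studied. The functions for which finitely many messages attain the infinite-message minimum sum-rate, for every source distribution, are characterized: they are exactly the decomposable functions. For every other function, the gap between the $t$-message and infinite-message sum-rates, maximized over source distributions, is shown to be at least an inverse polynomial in $t$. Thus the iterative algorithm of Ma and Ishwar either terminates or converges, in the uniform norm, no faster than polynomially. For a Boolean-valued function which is not a parity of local functions the gap is $\Omega(t^{-2})$, and this exponent cannot be improved in general. A necessary condition for finitely many messages to be optimal at one fixed distribution of full support is also derived. For binary sources it fails for all monotone Boolean functions that depend on at least two sources, and for almost all Boolean functions as the network grows.
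\end{abstract}

\section{Introduction}

This paper concerns the number of messages needed to reach the minimum sum-rate for function computation in a collocated network. There are $m$ source nodes, which observe mutually independent discrete memoryless sources. A sink must recover a samplewise function $f$ of the sources with vanishing block error probability. The nodes broadcast $t$ messages in cyclic order, and everyone hears every message.

The minimum sum-rate $R_{sum,t}$ has a single-letter expression for each $t$ \cite{MIG}. Ma and Ishwar \cite{MI10} characterized its limit $R_{sum,\infty}$ through separately concave functionals. They also gave an iterative algorithm whose $t$-th iterate is $R_{sum,t}$ on all product pmfs at once. They left its speed of convergence open, and observed numerically, for the minimum of three bits, that additional messages keep lowering the rate. Their characterization does not tell us which functions actually need an unbounded number of messages.

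In this paper we answer that question for all functions, all finite alphabets and any number of nodes. If $f$ is \emph{decomposable}, a bounded number of messages is optimal for every source pmf. If it is not, then for some pmf no finite number is optimal, and the largest gap $R_{sum,t}-R_{sum,\infty}$ over all product pmfs is at least $c_0t^{-C}$, where $c_0$ and $C$ depend on $f$. In particular, the algorithm never converges uniformly at a geometric rate unless it terminates. A second result concerns one fixed pmf of full support: a finite protocol can be optimal only if every transcript ends in a \emph{maximal} set of product form on which $f$ is constant. This explains the observation in \cite{MI10} and extends it to large classes of functions.

For two terminals, the infinite-message sum-rate of AND was found in \cite{MI13}, and its $t$-message information complexity was shown in \cite{BGPW} to converge at the rate $\Theta(t^{-2})$. The multiparty AND is studied in \cite{FHLY}. A general upper bound on the two-terminal gap is proved in \cite{BS}, where the true rate of convergence is posed as an open problem. Our bound for functions that contain a copy of AND is a product-source version of the bound in \cite{BGPW}. The main work lies in the functions that contain no such copy. Decomposability comes from private two-party computation \cite{Kush,Beaver}, and parities of local functions appear in the same role in \cite{CK}. Those works ask whether a function can be computed with no extra leakage. We ask whether the least possible leakage, even when positive, is ever attained.

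Sec.~\ref{sec:model} fixes the model and recalls the results that we use. Sec.~\ref{sec:main} states the main results. Sec.~\ref{sec:fixed} treats a fixed pmf. Secs.~\ref{sec:corner} and~\ref{sec:tiles} prove the polynomial lower bounds.

\section{Interactive Computation with Independent Sources}\label{sec:model}

\subsection{Problem formulation}

Let $\cX=\cX_1\times\cdots\times\cX_m$ be finite and let $f$ be defined on all of $\cX$. Node-$j$ observes $n$ iid samples of $X_j$, where $X^m$ has a product pmf $p$. Each message is a function of the sender's samples and the earlier messages. $R_{sum,t}(p)$ is the least total rate of $t$ messages that lets the sink recover all $n$ values of $f$ with error probability tending to zero. The initial node is arbitrary and fixed. Rates are in nats.

\begin{fact}[\cite{MIG}; see also {\cite[Fact~1]{MI10}}]\label{fact:finite}
$R_{sum,t}(p)=\min I(X^m;U^t)$. The minimum is over finite-valued $U_1,\ldots,U_t$ such that $H(f(X^m)|U^t)=0$ and each $U_i$ is generated from $U^{i-1}$ and the source of the $i$-th sender. It is attained whenever such variables exist, in particular for $t\ge m$, and is $+\infty$ otherwise.
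\end{fact}

The rate reduction functionals are $\rho_t:=H(X^m)-R_{sum,t}$ and $\rho_\infty:=\lim_t\rho_t$.

\begin{fact}[{\cite[Theorem~1]{MI10}}]\label{fact:concave}
$\rho_\infty$ is concave in each marginal of $p$ when the other marginals are fixed.
\end{fact}

The uniform error after $t$ iterations of the algorithm of \cite{MI10} is
\[
\Delta_t:=\sup_{p}\,\big(R_{sum,t}(p)-R_{sum,\infty}(p)\big),
\]
where $p$ ranges over product pmfs. It is nonincreasing in $t$.

\subsection{Protocols as splitting trees}

A \emph{state} is a tuple $a=(a_1,\ldots,a_m)$ of nonzero vectors $a_j\in\mathbb R_+^{\cX_j}$. It gives $x\in\cX$ the mass $P_a(x)=\prod_ja_j(x_j)$, and its total mass is $|a|$. A functional $F$ of product pmfs is extended to states by $F(a):=|a|F(P_a/|a|)$. This applies in particular to the entropy $H$.

A \emph{split} by node-$j$ writes $a_j$ as a finite sum of nonnegative vectors and leaves the other vectors unchanged. A \emph{protocol} is a finite tree of splits. It is \emph{complete} if $f$ is constant on the support of each leaf. Its \emph{$F$-loss} is
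\[
F(\text{root})-\sum_{\text{leaves}}F(\text{leaf}),
\]
which is the sum of the $F$-losses of its splits. We call $F$ \emph{superadditive} if it is homogeneous of degree one and concave in each $a_j$. Every split then has nonnegative $F$-loss. By Fact~\ref{fact:concave}, $\rho_\infty$ is superadditive.

The vertex of a transcript $u^i$ carries the masses $\Pr(X^m=x,U^i=u^i)$. So Fact~\ref{fact:finite} says that $\rho_t(a)$ is the maximum of $\sum H(\text{leaf})$ over complete protocols of depth $t$ that respect the cyclic order. At the leaves of such a protocol $H=\rho_\infty$. Hence an optimal one has $\rho_\infty$-loss at most $|a|\Delta_t$.

\section{Characterization of Finite Convergence}\label{sec:main}

\subsection{Decomposable functions and coverable boxes}

Elements of $\cX$ are \emph{cells}. A \emph{box} is a product of nonempty subsets of the alphabets. It is \emph{monochromatic} if $f$ is constant on it. An \emph{edge} joins two cells that differ in exactly one coordinate and have the same value of $f$. The connected components of this graph are the \emph{tiles}, and $T(x)$ is the tile of $x$. Every monochromatic box lies in a tile.

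A \emph{cut} of a box by node-$j$ partitions its $j$-th factor into two nonempty \emph{sides}, and thereby the box into two \emph{halves}. An edge \emph{crosses} the cut if it has one endpoint in each half.

\begin{definition}
$f$ is \emph{decomposable} on a box if the box is monochromatic, or has a cut crossed by no edge such that $f$ is decomposable on both halves. We call $f$ decomposable if it is decomposable on $\cX$.
\end{definition}

By induction, decomposability on a box implies decomposability on its sub-boxes. A \emph{corner} is a box with two factors of size two and all others of size one, on which exactly three of the four values of $f$ agree. It is a copy of AND, and $f$ is not decomposable on it.

\begin{definition}
A box is \emph{coverable} if it is a maximal monochromatic box of $\cX$, or if one of its factors is a union of proper subsets each of which, in place of that factor, gives a coverable box.
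\end{definition}

For binary alphabets, $\cX$ is coverable exactly when $f$ has a decision tree whose leaves are all maximal monochromatic subcubes.

\subsection{Main results}

\begin{theorem}\label{thm:main}
(i) If $f$ is decomposable, then $R_{sum,t}(p)=R_{sum,\infty}(p)=H(T(X^m))$ for all product pmfs $p$ and all $t\ge m\sum_j(|\cX_j|-1)$.

(ii) If $f$ is not decomposable, there are $c_0,C>0$, depending on $f$, such that $\Delta_t\ge c_0t^{-C}$ for all $t\ge1$. Moreover, some product pmf $p$ has $R_{sum,t}(p)>R_{sum,\infty}(p)$ for all $t$.

(iii) If $f$ has a corner, then $\Delta_t\ge 1/(700t^2)$. For the AND of two bits, $\Delta_t=O(t^{-2})$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
If $\cX$ is not coverable, then
\[
R_{sum,t+2m}(p)<R_{sum,t}(p)
\]
for every product pmf $p$ of full support and every $t\ge m$.
\end{theorem}

\begin{remark}
A $\{0,1\}$-valued $f$ without corners has vanishing mixed differences modulo $2$. It is therefore a parity $g_1(x_1)\oplus\cdots\oplus g_m(x_m)$, which is decomposable. All other Boolean-valued functions fall under (iii). With more output values there are non-decomposable functions without corners, such as
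\[
\begin{pmatrix}1&1&2\\4&5&2\\4&3&3\end{pmatrix}.
\]
For these we do not determine the best $C$, and the pmf that witnesses the polynomial bound depends on $t$.
\end{remark}

\begin{remark}
A non-decomposable function can have a finite optimum at a particular pmf. Let $f=x_2$ if $x_1=1$ and $f=x_3$ if $x_1=0$, with uniform bits. Monochromatic boxes have at most two cells, so $\rho_\infty\le\ln2$, which the obvious decision tree attains.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
The transcript of a complete protocol determines $T(X^m)$, so $R_{sum,\infty}\ge H(T(X^m))$. Conversely, let the nodes announce their sides of the successive cuts of a decomposition. Each cut takes at most $m$ messages and removes at least one symbol. The final boxes are monochromatic and no edge leaves them, so they are the tiles. The rate is therefore $H(T(X^m))$.
\end{IEEEproof}

The following observation is used in the remaining proofs.

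\begin{lemma}\label{lem:box}
If $f$ has no corner, every tile is a box.
\end{lemma}
\begin{IEEEproof}
Fix a cell $x$ in a tile $B$ and a coordinate $j$. For $x'\in B$, let $\pi(x')$ be $x'$ with its $j$-th coordinate replaced by $x_j$. Suppose that $\pi(x')\in B$ and that $\{x',x''\}$ is an edge. If the edge has direction $j$, then $\pi(x'')=\pi(x')$. Otherwise $\pi(x'')$ has the same value as $x''$, since there is no corner. In both cases $\pi(x'')\in B$. As $\pi(x)=x$ and $B$ is connected, $\pi(B)\subseteq B$. This holds for all $x$ and $j$, so $B$ is a box.
\end{IEEEproof}

\section{Strict Improvement for a Fixed Source}\label{sec:fixed}

Suppose that a node rules out a symbol which could have been kept at some leaf. Keeping a mass $\epsilon$ of that symbol costs $O(\epsilon)$ and gains entropy of order $\epsilon\ln(1/\epsilon)$. The infinite slope of entropy at zero is also exploited in \cite{DFHL} to trade information for error. Here no error is introduced.

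\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Take an optimal complete protocol of depth $t$ from $p$. If all leaf supports were maximal monochromatic boxes, the support of every vertex would be coverable, by induction on its size. Indeed, a deepest descendant with the same support is either a leaf or is split into children with smaller supports. The root has support $\cX$, so this is impossible.

Hence there are a leaf $b$, a node $j$ and a symbol $u$ with $b_j(u)=0$, such that the support of $b$ stays monochromatic when $u$ is added. On the path to $b$ there is a split by node-$j$ whose child $b'$ on the path has $b'_j(u)=0$, while another child $b''$ has $b''_j(u)>0$. Move an amount $\epsilon$ of this entry from $b''$ to $b'$.

Below $b''$, multiply the $u$-entry of node-$j$ by $1-\epsilon/b''_j(u)$ throughout. Supports do not change, so the total leaf entropy changes by $O(\epsilon)$.

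Below $b'$, pass the new entry to all children when another node splits. When node-$j$ splits, pass it to one child, chosen on the path to $b$ if possible. At each leaf other than $b$ that receives it, node-$j$ splits it off again. On the branch so created the other nodes reveal their symbols. This takes fewer than $2m$ further messages and restores the old leaf.

The leaf $b$ keeps the new entry and remains monochromatic. Its entropy grows by $\Omega(\epsilon\ln(1/\epsilon))$. For small $\epsilon$ we conclude that $\rho_{t+2m}(p)>\rho_t(p)$.
\end{IEEEproof}

\begin{corollary}\label{cor}
The conclusion of Theorem~\ref{thm:fixed} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $f$ is not decomposable and has no corner.
\item[(b)] $f:\{0,1\}^m\to\{0,1\}$ is nondecreasing and depends on at least two coordinates.
\item[(c)] $f$ is a nonconstant symmetric function of $m$ bits that takes the same value at two consecutive Hamming weights.
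\item[(d)] $f:\{0,1\}^m\to\{0,1\}$ lies outside a set of functions whose proportion tends to zero as $m\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) By Lemma~\ref{lem:box} the maximal monochromatic boxes are the tiles, so a coverable box is a union of tiles. We show by induction that $f$ is decomposable on it. Let $S_1,S_2,\ldots$ be the covering subsets of one factor. The nonempty sets $S_l\setminus\bigcup_{i<l}S_i$ give boxes that are unions of tiles and on which $f$ is decomposable. These boxes can be cut off one at a time without crossing an edge. So $\cX$ is not coverable.

(b) Suppose a decision tree with maximal leaves first queries $x_j$. A leaf with $x_j=1$ and value $0$, or with $x_j=0$ and value $1$, could be extended in coordinate $j$. So $f=x_j$, a contradiction.

(c) There are weights $l,l+1,l+2$ such that the value at $l+1$ equals exactly one of the other two values. Answer the first $m-2$ queries of a decision tree with exactly $l$ ones. What remains is a corner, and every decision tree on a corner has a non-maximal leaf.

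(d) Let $q_m$ be the proportion of functions that have a decision tree with maximal leaves. Both subtrees of such a tree have the same property, so $q_m\le mq_{m-1}^2+2^{1-2^m}$. For $m=2$ only the eight affine functions qualify. For $m=3$, consider the two restrictions below the root. A constant or a two-bit parity can be paired only with its complement, and a literal only with a different literal. Thus $q_3\le(2+3\cdot16)/256$. The numbers $Q_m=(m+2)q_m$ satisfy $Q_3<0.98$ and $Q_m\le Q_{m-1}^2+(m+2)2^{1-2^m}$, so they tend to zero.
\end{IEEEproof}

\noindent\emph{Example: (MIN function)} For the minimum of three independent nondegenerate bits, case (b) gives $R_{sum,t+6}<R_{sum,t}$ for all $t\ge3$. So the improvement seen numerically in \cite{MI10} for uniform bits never stops.

\section{Functions with a Corner}\label{sec:corner}

\subsection{A planar problem}

A \emph{planar} protocol is a protocol for two nodes with binary alphabets. Its states are written $(s;r)=(s_0,s_1;r_0,r_1)$. A state is on the \emph{boundary} if $s_0s_1r_0r_1=0$.

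Let $\tau,\sigma:(0,\infty)\to[0,\infty)$ be nonincreasing, integrable near $0$, and tend to $0$ at infinity. For $\mu>0$, let $y_\mu$ and $z_\mu$ be the lengths of $\{\tau>\mu\}$ and $\{\sigma>\mu\}$. Define
\begin{equation}\label{eq:W}
W(s;r):=\int_0^\infty\!\big[s_1r_1-(s_1-y_\mu s_0)^+(r_1-z_\mu r_0)^+\big]d\mu .
\end{equation}
Products of positive parts of this kind are standard test functions in separate convexity \cite{Tartar}. The integrand is superadditive, and hence so is $W$. Integration over level sets gives
\begin{equation}\label{eq:Wmax}
W(1,y;1,z)=\int_0^y\!\!\int_0^z\max\{\tau(\xi),\sigma(\zeta)\}\,d\zeta\,d\xi,
\end{equation}
as well as $W(1,y;0,1)=\int_0^y\tau$ and $W(0,1;1,z)=\int_0^z\sigma$. Also $W=0$ if $s_1r_1=0$ or $s_0=r_0=0$.

\begin{lemma}\label{lem:planar}
(i) If $v$ is superadditive and $v\ge W$ on the boundary, then $v\ge W$ everywhere.

(ii) Let $0\le\mu_0<\mu_1$. Suppose that for all $\mu,\mu'\in(\mu_0,\mu_1)$ we have $y_\mu<y$, $z_\mu<z$, and
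\[
\min\{|y_\mu-y_{\mu'}|,|z_\mu-z_{\mu'}|\}\ge|\mu-\mu'|/\kappa .
\]
Then every planar protocol of depth at most $t$ from $(1,y;1,z)$ with all leaves on the boundary has $W$-loss at least $(\mu_1-\mu_0)^3/(6\kappa^2t^2)$.
\end{lemma}
\begin{IEEEproof}
(i) From $(1,y;1,z)$ the first node can move to $(1,y';1,z)$, $y'<y$, by splitting off $(0,y-y';1,z)$. There $v$ is at least the integral of $\sigma(\zeta)$ over $[y',y]\times[0,z]$. The second node has a symmetric move. Follow any monotone staircase from $(y,z)$ to the origin. Then $v(1,y;1,z)$ is at least the integral of $\sigma(\zeta)$ below the staircase plus that of $\tau(\xi)$ above it, within $[0,y]\times[0,z]$. The set $\{\sigma(\zeta)\ge\tau(\xi)\}$ is the region under a nondecreasing graph, which staircases approximate in measure. In the limit we obtain (\ref{eq:Wmax}).

(ii) Fix $\mu\in(\mu_0,\mu_1)$ and put $A=s_1-y_\mu s_0$ and $A'=r_1-z_\mu r_0$. Both are positive at the root. Stop the protocol as soon as one of them is nonpositive. Only one changes in each split, so $AA'\le0$ at such a vertex. Both $s_1r_1$ and $AA'$ are additive under splits. Hence the loss of the integrand in (\ref{eq:W}) is at least the sum of $|AA'|$ over these vertices.

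The weights $s_0r_0$ are also additive and equal $1$ at the root. They define a random path from the root to a leaf. Let $(y^{(n)},z^{(n)})=(s_1/s_0,r_1/r_0)$ at its $n$-th vertex. At its leaf one of these ratios is zero, so the path is stopped at some time $\nu=\nu(\mu)\in\{1,\ldots,t\}$. The $W$-loss is thus at least
\[
\mathbb E\int_{\mu_0}^{\mu_1}|y^{(\nu)}-y_\mu|\,|z^{(\nu)}-z_\mu|\,d\mu .
\]
On each path $\nu$ is nondecreasing in $\mu$, so it divides $(\mu_0,\mu_1)$ into at most $t$ intervals. Let $(\mu',\mu'')$ be one of them, and suppose that the first node made the stopping split. Throughout this interval $y^{(\nu)}\le y_\mu$ and $z^{(\nu)}>z_\mu$. Therefore
\[
y_\mu-y^{(\nu)}\ge(\mu''-\mu)/\kappa,\qquad z^{(\nu)}-z_\mu\ge(\mu-\mu')/\kappa .
\]
The interval contributes at least $(\mu''-\mu')^3/(6\kappa^2)$, and the same holds if the second node made the split. Convexity of the cube completes the proof.
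\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

Restrict the sources to a corner, labeled so that $(0,0)$ has the exceptional value. A split by any other node only rescales the state, and can be assigned to the first node. So all protocols are planar. A leaf of a complete protocol has $s_0=0$, or $r_0=0$, or $s_1=r_1=0$.

Take $\tau(\xi)=\sigma(\xi)=\ln(1+1/\xi)$. Then $W=H$ at all such leaves, and $W=0$ on the rest of the boundary. So $\rho_\infty\ge W$ by Lemma~\ref{lem:planar}(i), and $\rho_\infty-\rho_t$ is at least the $W$-loss of an optimal protocol. Here $y_\mu=z_\mu=1/(e^\mu-1)$. Apply Lemma~\ref{lem:planar}(ii) with $y=z=1$, $(\mu_0,\mu_1)=(\ln2,\ln3)$ and $\kappa=4/3$. The root has mass $4$, so the uniform pmf on the corner has
\begin{equation}\label{eq:corner}
R_{sum,t}-R_{sum,\infty}\ge\frac{3(\ln1.5)^3}{128\,t^2}>\frac1{700\,t^2}.
\end{equation}

For the upper bound on AND, pmfs without full support are trivial, so start from $(1,y;1,z)$ with $0<z\le y$. We have $\rho_\infty\le W$, since $W$ is superadditive and equals $H$ at the leaves. Use the staircase that moves to $(z,z)$ and then descends through the points $(z_n,z_n)$, where $z_n=z(n/N)^2$. It takes $2N+O(1)$ messages. Its loss is at most the integral of $|\tau(\xi)-\sigma(\zeta)|\le|\ln(\xi/\zeta)|$ over the squares $[z_{n-1},z_n]^2$. The $n$-th square contributes $O(z^2n/N^4)$. The total is $O(z^2/N^2)$, and the root has mass at least $z^2$. Thus $\Delta_t=O(t^{-2})$.\hfill\IEEEQED

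\section{Functions without a Corner}\label{sec:tiles}

By (\ref{eq:corner}) and Corollary~\ref{cor}(a), it remains to prove the polynomial bound for a non-decomposable $f$ without corners. We construct sources for which revealing information is prohibitively expensive except along two cuts. Nearly optimal protocols are then nearly planar, and Lemma~\ref{lem:planar} applies although its boundary data are not known explicitly.

Restricting the alphabets cannot increase $\Delta_t$. We may therefore assume that $f$ is decomposable on every proper sub-box of $\cX$. Then every cut of $\cX$ is crossed by an edge. No half of a cut is monochromatic: the tile containing it would, by Lemma~\ref{lem:box}, be either $\cX$ or a half of an uncrossed cut. Hence \emph{each half has a cut of its own that is crossed by no edge}.

\subsection{The excess rate}

Let $G(a)$ be the sum, over the tiles $B$, of the entropy of $a$ restricted to $B$. Put $E:=G-\rho_\infty$. For a pmf, $E=R_{sum,\infty}-H(T(X^m))$.

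For a state $a$ with positive entries, write $P=P_a$. Any other state has the form $\lambda a$ for a multiplier $\lambda(x)=\prod_j\lambda_j(x_j)$. Let $\lambda_B$ be the $P$-weighted mean of $\lambda$ on $B$. Then
\begin{align}
G(\lambda a)&=\sum_xP(x)\lambda(x)\ln\frac{P(T(x))}{P(x)}-\Ent(\lambda),\label{eq:G}\\
\Ent(\lambda)&:=\sum_xP(x)\lambda(x)\ln\frac{\lambda(x)}{\lambda_{T(x)}}\ \ge0.\nonumber
\end{align}
Put $\phi(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v$. For a cut $K$, let $a',a''$ be the restrictions of $a$ to its halves, and let $u_B,v_B$ be their masses on $B$. Define
\begin{equation}\label{eq:gamma}
\gamma_K(a):=G(a)-G(a')-G(a'')=\sum_B\phi(u_B,v_B).
\end{equation}

\begin{lemma}\label{lem:E}
On states with positive entries, $E$ is nonnegative, and is concave and nondecreasing in each $a_j$. For every cut $K$ we have $E\le\gamma_K$. Any split of $a$ into nonnegative combinations of $a'$ and $a''$ has $\rho_\infty$-loss at most $\gamma_K(a)$.
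\end{lemma}
\begin{IEEEproof}
The first sum in (\ref{eq:G}) is additive under splits, and $G=H$ at the leaves of a complete protocol. So $E(a)$ is the infimum of $\sum_{\text{leaves}}\Ent(\lambda)$ over complete protocols. The available families of multipliers do not depend on $a$, and $\Ent(\lambda)$ is concave in $P$. Thus $E$ is nonnegative and concave in $a_j$. Being homogeneous, it is also nondecreasing.

By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:box}, $\rho_\infty=G$ at $a'$ and $a''$. The split into $a'$ and $a''$ therefore has loss $\gamma_K(a)-E(a)\ge0$. Any split into combinations of $a',a''$ can be continued to multiples of $a',a''$, so its loss is no larger.
\end{IEEEproof}

\subsection{Isolating two cuts}

Real numbers $\alpha_j(u)$, $u\in\cX_j$, give each cell the \emph{weight} $w(x)=\sum_j\alpha_j(x_j)$.

\begin{lemma}\label{lem:comb}
There are $\alpha$, cuts $K,K'$ by different nodes, and cells $c\neq c'$ of weight $0$, such that every other cell is \emph{heavy} ($w>0$) or \emph{light} ($w<0$), and the following hold.
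\begin{enumerate}
\item[(a)] Every cut other than $K,K'$ is crossed by an edge with two heavy endpoints.
\item[(b)] Every edge crossing $K$ has $c$ or a light cell as an endpoint, and one of them joins $c$ to a heavy cell. The same holds for $K'$ and $c'$.
\item[(c)] Either (c1) $K$ separates $c$ from $c'$, or (c2) neither $K$ nor $K'$ separates them, and the half of $K$ not containing them consists of heavy cells.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The weight of an edge is that of its lighter endpoint. The weight of a cut is the largest weight of a crossing edge. A cut of least weight is \emph{cheapest}. A cut is \emph{open in} a set of cells if no edge within that set crosses it. Call $\alpha$ \emph{generic} if all cells have distinct weights.

\emph{Step 1: uniqueness.} Let $\cU$ be the set of cells heavier than a cell $d$. Suppose that a cut open in $\cU$ is crossed by an edge $\{d,x\}$ with $x\in\cU$. Then
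\begin{equation}\label{eq:obs}
\text{all edges from $d$ to $\cU$ have the same direction.}
\end{equation}
Otherwise let $x'\in\cU$ be a neighbor of $d$ in another direction. The fourth vertex $x''$ of the square on $d,x,x'$ is in the same tile and has weight $w(x)+w(x')-w(d)$. So $\{x',x''\}$ crosses the cut within $\cU$, a contradiction. By (\ref{eq:obs}), the neighbors of $d$ in $\cU$ are pairwise joined by edges.

For generic $\alpha$, let the \emph{critical} cell $d$ be the one whose weight is the least cut weight. The cheapest cuts are exactly those open in $\cU$. If there were two, they would belong to one node by (\ref{eq:obs}). Let $S,S'$ be their sides containing $d$. The neighbors of $d$ in $\cU$ lie outside both. So the cut with side $S\triangle S'$ is open in $\cU\cup\{d\}$ and is cheaper still. Hence the cheapest cut is unique.

\emph{Step 2: a change of cheapest cut.} Move $\alpha$ from a generic point along a line segment on which no three cells ever tie. Suppose that the cheapest cut changes from $K$ to $K'$ at $\alpha^*$. Add a constant to all cell weights so that the least cut weight at $\alpha^*$ is $0$, and let $\cU$ be the set of heavy cells there.

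The critical cells $c$ just before and $c'$ just after $\alpha^*$ have weight $0$ at $\alpha^*$. Both $K$ and $K'$ are open in $\cU$. By Step~1, on each side of $\alpha^*$ the set of cells heavier than the critical cell must be strictly larger than $\cU$, and the two sets must differ. At most two cells have weight $0$. So $c\ne c'$, $K$ is the only cut open in $\cU\cup\{c'\}$, and $K'$ is the only cut open in $\cU\cup\{c\}$. This gives (b).

A third cut open in $\cU$ would be crossed by an edge from $c$ to $\cU$ and by one from $c'$ to $\cU$. By (\ref{eq:obs}) it would belong to the node of $K$ and to the node of $K'$. So (a) holds if these nodes differ.

Suppose instead that both cuts belong to node-$i$, and let $S$ be the side of $K$ containing $c'$. Project the edges of direction $i$ within $\cU\cup\{c'\}$ onto $\cX_i$. The resulting graph has components $S$ and $\cX_i\setminus S$. By (\ref{eq:obs}), removing $c'$ divides $S$ into at most two components and leaves the other component intact. So in this case $K'$ has a side strictly contained in $S$.

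\emph{Step 3: choice of the segment.} Choose a generic $\alpha$ and a side $S$ of its cheapest cut $K$ with $|S|$ as small as possible. Let $\cX_S$ be the corresponding half. By Step~2, any change away from $K$ with $c'\in\cX_S$ is to a cut of a different node.

Subtract an increasing amount $\ell\ge0$ from $\alpha$ on $S$. Cells in the same half never tie, so no three cells tie. If the cheapest cut changes, then at the first change $c'$ falls below $c$. This forces $c'\in\cX_S$ and $c\notin\cX_S$, and we have (c1).

Otherwise $K$ remains cheapest for all large $\ell$. Let $x\in\cX_S$ be an endpoint of an edge crossing $K$. Choose a generic $\beta$ for which $x$ is the heaviest cell and no three cells tie on $[\alpha,\beta]$. This is possible because triple ties lie in finitely many subspaces of codimension two. Subtract $\ell$ on $S$ along the whole segment, with $\ell$ so large that all cells of $\cX_S$ are always lighter than all other cells.

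At the first endpoint $K$ is cheapest. At the second, $K$ has weight $w(x)$. The half $\cX\setminus\cX_S$ has an uncrossed cut, which extends to a cut $K''\neq K$ of $\cX$. Every edge crossing $K''$ meets $\cX_S$, so $K''$ has weight at most $w(x)$. By uniqueness $K$ is not cheapest there, so a change occurs on the segment. At the first change, $c,c'\in\cX_S$ and the other half is heavy. If $K'$ separates $c$ from $c'$, exchange the names of the two cuts and cells to get (c1). Otherwise (c2) holds.
\end{IEEEproof}

Fix these objects, and call the nodes of $K$ and $K'$ node-$1$ and node-$2$. Given constants $D\ge1$ and $C_0$, a state $a$ with positive entries is \emph{adapted} if $P_a(c)=1$, $P_a(c')=D$, heavy cells have masses in $[t^{500},t^{C_0}]$, and light cells have masses at most $t^{-500}$. To obtain one for all large $t$, take $a_j=t^{L\alpha_j}$ with $L$ a large constant, and multiply by $D$ the entry of a symbol that occurs in $c'$ but not in $c$. Here $C_0$ can be chosen independently of $D$. Below, asymptotic notation refers to $t\to\infty$ with $f,D,C_0$ fixed.

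Let $a[s;r]$ be the following state. The side of $K$ containing $c'$ is multiplied by $s_1$ and its other side by $s_0$. The side of $K'$ containing $c$ is multiplied by $r_1$ and its other side by $r_0$. Write $a[y,z]=a[1,y;1,z]$.

In a tile divided by $K$, pick a heaviest cell and call the part not containing it \emph{minor}. Each cell $x$ in the minor part is joined across $K$ to a cell $x^+$ that is heaviest on their common line within the tile. Since $c$ has a heavier neighbor in that direction, $x^+\ne c$. By (b), $x$ is light or equals $c$. In particular the heavy neighbor of $c$ is not in a minor part, so $c$ is. The same statements hold for $K'$ and $c'$.

Let $\eta=t^{-30}$, and let $b=a[s;r]$ with $s_1/s_0$ and $r_1/r_0$ in $[\eta,1/\eta]$. Minor parts for $K$ then have mass at most $2P_b(c)$, and $|b|\le|\cX|t^{C_0+60}P_b(c)$. The function $\phi$ is increasing and $\phi(u,v)\le u\ln(e(u+v)/u)$. Arguing likewise for $K'$, we get
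\begin{equation}\label{eq:cutcost}
\gamma_K(b)\le C_1P_b(c)\ln t,\qquad\gamma_{K'}(b)\le C_1P_b(c')\ln t
\end{equation}
for large $t$, where $C_1$ depends only on $|\cX|$ and $C_0$.

When $u$ and $v$ are affine functions of a parameter,
\begin{equation}\label{eq:phi}
-\phi(u,v)''=\frac{uv}{u+v}\Big(\frac{u'}u-\frac{v'}v\Big)^2 .
\end{equation}
Apply this to (\ref{eq:gamma}). The tile of $c$, respectively $c'$, dominates the sum. So for $b=a[y,z]$, uniformly in $y,z\in[1/t,t]$,
\begin{equation}\label{eq:curv}
\begin{aligned}
-\partial_y^2G(b)&=(1+o(1))P_b(c)/y^2,\\
-\partial_z^2G(b)&=(1+o(1))P_b(c')/z^2 .
\end{aligned}
\end{equation}

\subsection{Fast convergence forces flatness}

The \emph{Jensen gap} of a function $g$ for $y=\omega y'+(1-\omega)y''$, $\omega\in[0,1]$, is $g(y)-\omega g(y')-(1-\omega)g(y'')$. Call $a$ \emph{flat in $y$} if all Jensen gaps of $\rho_\infty(a[y,z])$ in the variable $y$, within $[1/t,t]^2$, are at most $1/t$. Define flatness in $z$ likewise.

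\begin{lemma}\label{lem:flat}
For all large $t$, if $\Delta_t\le t^{-C_0-33}$, then every adapted state is flat in $y$ or flat in $z$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the planar problem.} Let $e_0=(1,\eta)$ and $e_1=(\eta,1)$, and define
\begin{align*}
v(s;r):={}&\rho_\infty(a[s_0e_0+s_1e_1;\,r_0e_0+r_1e_1])\\
&-\sum_{i,j\in\{0,1\}}s_ir_j\,\rho_\infty(a[e_i;e_j]).
\end{align*}
This functional is continuous, nonnegative and superadditive. Let $\tau$ and $\sigma$ be the right derivatives of $v(1,\cdot\,;0,1)$ and $v(0,1;1,\cdot)$. They decrease to $0$ because $v(0,1;0,1)=0$. Let $W$ be given by (\ref{eq:W}).

Then $v=W$ where $s_0r_0=0$. Where $s_1=0$, $v$ is the loss of a split by node-$2$, and $c'$ has mass at most $D\eta s_0(r_0+r_1)$. Lemma~\ref{lem:E} and (\ref{eq:cutcost}) bound this loss. The case $r_1=0$ is symmetric. So on the boundary
\begin{equation}\label{eq:bdry}
0\le v-W\le t^{-29}(s_0+s_1)(r_0+r_1),
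\end{equation}
and $v\ge W$ everywhere by Lemma~\ref{lem:planar}(i).

Let $J=[1/(2t),2t]$. Along the line $a[e_0+ye_1;e_1]$, $y\in J$, minor parts have mass $O(t)$, and the last factor in (\ref{eq:phi}) is at most $1/y^2$. So $-G''=O(t^3)$. Both $E$ and $G-E$ are concave on this line. Hence $\tau$ is $t^4$-Lipschitz on $J$, and similarly so is $\sigma$.

In Steps 2 and 3 we prove the following claim.

\emph{For $y,z\in J$ there is a planar protocol of depth at most $t+1$ from $(1,y;1,z)$, with all leaves on the boundary and $v$-loss $O(t^{-30})$.}

\emph{Step 2: stopping.} Take an optimal $t$-message protocol from $a[e_0+ye_1;e_0+ze_1]$. This state has mass $O(t^{C_0+2})$, so the $\rho_\infty$-loss is at most $t^{-30}$. Describe its states by multipliers $\lambda$ relative to $a$.

The \emph{classes} of nodes $1$ and $2$ are the sides of their cuts. Every other node has its whole alphabet as its only class. By Lemma~\ref{lem:comb}(a) and (b), the classes of node-$j$ are the components formed in $\cX_j$ by edges of direction $j$ with two heavy endpoints. Fix a representative of each class and let $\delta=t^{-160}$. Let $\mathcal C_j$ be the convex cone of nonnegative $\lambda_j$ such that:
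\begin{itemize}
\item the values at the two ends of each such edge are within a factor $1+\delta$ of each other;
\item for $j=1,2$, the values at the two representatives are within a factor $1/\eta$ of each other.
\end{itemize}
Nonzero elements of $\mathcal C_j$ have positive entries. The root is interior to all the cones, while each leaf has a zero entry and so lies outside one of them.

We modify the protocol from the root downward so that it stops exactly on the boundary of a cone. Suppose an interior $\lambda_j$ is split into $\lambda^1,\ldots,\lambda^k$. Let $\beta_l\ge0$ be least with $\lambda^l+\beta_l\lambda_j\in\mathcal C_j$, and let $\beta=\sum_l\beta_l$. Use instead the children
\[
(\lambda^l+\beta_l\lambda_j)/(1+\beta).
\]
Those on the boundary of $\mathcal C_j$ become leaves. The others are multiples of original children and keep their rescaled subtrees. By superadditivity, the loss of the split is at most $1/(1+\beta)$ times its old value. So the stopped protocol still has loss at most $t^{-30}$.

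\emph{Step 3: projection.} Replace each $\lambda_j$ by the vector $\hat\lambda_j$ that equals, on each class, the value of $\lambda_j$ at the representative. This map is linear and fixes the root, and $\hat\lambda=(1+O(\delta))\lambda$. Assign the scalar factors of the other nodes to node-$1$. In the basis $e_0,e_1$ we then have a planar protocol. Write $\|\hat\lambda\|=\max_x\hat\lambda(x)$. Since $\min_x\hat\lambda(x)\ge t^{-60}\|\hat\lambda\|$ and the root multiplier is $O(t^2)$,
\begin{equation}\label{eq:sum}
\sum_{\text{leaves}}\|\hat\lambda\|=O(t^{62}).
\end{equation}

Put $h(x)=\ln(\hat\lambda(x)/\hat\lambda_{T(x)})$. Within a tile, $\hat\lambda$ is constant outside the minor parts, whose $P$-mass is $O(1)$. So $\sum_xP(x)|\hat\lambda(x)-\hat\lambda_{T(x)}|=O(\|\hat\lambda\|)$. As $|\ln(u/u')|\le|u-u'|/\min\{u,u'\}$,
\begin{equation}\label{eq:h}
\sum_xP(x)\hat\lambda(x)|h(x)|=O(t^{60}\|\hat\lambda\|).
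\end{equation}

Let $F(\lambda)=\Ent(\lambda)+E(\lambda a)$. By (\ref{eq:G}), the $\rho_\infty$-loss of a protocol equals $\sum_{\text{leaves}}F-F(\text{root})$. By (\ref{eq:h}), Lemma~\ref{lem:E} and (\ref{eq:cutcost}), $F(\text{root})=O(t^{62})$. Hence for the stopped protocol
\begin{equation}\label{eq:F}
\sum_{\text{leaves}}F(\lambda)=O(t^{62}).
\end{equation}
The log-sum inequality gives $\Ent(\lambda)\ge\sum_xP(x)\lambda(x)h(x)$. With (\ref{eq:h}) this yields
\[
\Ent(\hat\lambda)\le\Ent(\lambda)+O(\delta t^{60}\|\hat\lambda\|).
\]
Monotonicity and homogeneity give $E(\hat\lambda a)\le(1+O(\delta))E(\lambda a)$. By (\ref{eq:sum}) and (\ref{eq:F}), projection adds only $O(\delta t^{122})=O(t^{-38})$ to the loss.

A leaf at which a constraint of the second kind is tight projects to the planar boundary. At every other leaf, $\lambda(x')=(1+\delta)\lambda(x)$ on some edge with heavy endpoints. The inequality $u\ln(u/u')-u+u'\ge(\sqrt u-\sqrt{u'})^2$ then gives
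\[
\Ent(\lambda)\ge\tfrac12t^{500}\big(\sqrt{\lambda(x')}-\sqrt{\lambda(x)}\big)^2=\Omega(t^{120}\|\hat\lambda\|).
\]
By (\ref{eq:F}), the sum of $\|\hat\lambda\|$ over these leaves is $O(t^{-58})$. At each of them let node-$1$ split into multiples of $e_0$ and $e_1$. By Lemma~\ref{lem:E} and (\ref{eq:cutcost}), this adds $O(t^{-57})$ to the loss. The claim follows.

\emph{Step 4: flatness.} For the protocol in the claim, (\ref{eq:bdry}) gives
\begin{align*}
&W\text{-loss}+(v-W)(\text{root})\\
&\qquad=v\text{-loss}+\sum_{\text{leaves}}(v-W)=O(t^{-27}).
\end{align*}
Both terms on the left are nonnegative, so each is $O(t^{-27})$. Put
\[
\mu_0=\max\{\tau(2t),\sigma(2t)\},\quad\mu_1=\min\{\tau(\tfrac1{2t}),\sigma(\tfrac1{2t})\}.
\]
If $\mu_1-\mu_0>t^{-4}$, then Lemma~\ref{lem:planar}(ii) with $y=z=2t$ and $\kappa=t^4$ gives a $W$-loss of $\Omega(t^{-22})$, a contradiction. By symmetry we may thus assume $\tau(1/(2t))\le\mu_0+t^{-4}$.

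For $\xi\in J$ and $\zeta\le2t$, the integrand of (\ref{eq:Wmax}) is now within $t^{-4}$ of $\max\{\tau(2t),\sigma(\zeta)\}$, which does not depend on $\xi$. So on $J^2$ both $W$ and $v$ are within $O(t^{-2})$ of a function that is affine in $y$. Finally, for $y\in[1/t,t]$ we can write $(1,y)=s_0e_0+s_1e_1$ with $s_0\le2$ and $s_1/s_0\in J$, and likewise for $z$. By homogeneity, the Jensen gaps of $\rho_\infty(a[y,z])$ in $y$ are $O(t^{-2})$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We show that the conclusion of Lemma~\ref{lem:flat} fails for all large $t$, for a suitable choice of constants. This gives $\Delta_t>t^{-C}$ for large $t$, and monotonicity extends the bound to all $t$ with a suitable $c_0$. Since $E\ge0$, a Jensen gap of $\rho_\infty$ is at least that of $G$ minus the value of $E$ at the mean.

\emph{Case (c1).} Take $D=1$. In $a[y,z]$ the cell $c$ has mass $z$, and $c'$ has mass $y$ or $yz$.

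At $z=1$, split $y=2/t$ equally between $1/t$ and $3/t$. By (\ref{eq:curv}) the gap of $G$ tends to $\ln(2/\sqrt3)>0.1$, while $E\le\gamma_{K'}=O(t^{-1}\ln t)$. So $a$ is not flat in $y$.

At $y=t$, split $z=2$ equally between $1$ and $3$. The gap of $G$ is at least $0.1t$, while $E\le\gamma_K=O(\ln t)$. So $a$ is not flat in $z$ either.

\emph{Case (c2).} Let $a$ be the adapted state constructed above, whose constant $C_1$ does not depend on $D$. Take $D=C_1+2$ and an integer $N>C_1D+1$. For $0\le n\le N$, obtain $a^{(n)}$ from $a$ by multiplying the heavy half of $K$ by $t^n$. These states are adapted with $C_0+N$ in place of $C_0$. Suppose that each of them is flat in $y$ or in $z$. Note that
\begin{equation}\label{eq:shift}
P_{a^{(n)}[t,z]}=t\,P_{a^{(n-1)}[1,z]} .
\end{equation}

In $a^{(n)}[y,z]$ the cells $c$ and $c'$ have masses $yz$ and $Dyz$. We use the split $1=\omega t+(1-\omega)/t$, where $\omega=1/(t+1)$. For $-y\ln y$ its gap is $\frac{t-1}{t+1}\ln t$. By (\ref{eq:curv}), the gaps of $G$ at $y=z=1$ are therefore $(1+o(1))\ln t$ in $y$ and $(D+o(1))\ln t$ in $z$.

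Let $g_n(y)\ge0$ be the gap of $\rho_\infty(a^{(n)}[y,\cdot])$ for this split, and let $E_n=E(a^{(n)})$. We prove by induction that
\begin{equation}\label{eq:ind}
g_n(1)\ge(2-o(1))\ln t,\qquad E_n\ge(n-o(1))\ln t .
\end{equation}
For $n=0$ this follows from $0\le E_0\le\gamma_K(a)\le C_1\ln t$ and the choice of $D$. Assume it for $n-1$. By (\ref{eq:shift}), $g_n(t)=tg_{n-1}(1)>1/t$. So $a^{(n)}$ is not flat in $z$, and must be flat in $y$. Applying the split in $y$ gives
\begin{align*}
g_n(1)&\ge\omega g_n(t)+(1-\omega)g_n(1/t)-1/t\\
&\ge\tfrac t{t+1}\,g_{n-1}(1)-1/t .
\end{align*}
Flatness also shows that the gap of $E$ in $y$ is within $1/t$ of that of $G$. Hence
\[
E_n\ge\tfrac t{t+1}E_{n-1}+(1-o(1))\ln t ,
\]
which proves (\ref{eq:ind}).

A tile divided by $K'$ cannot meet the heavy half of $K$. Being a box, it would otherwise contain an edge with heavy endpoints that crosses $K'$. So $\gamma_{K'}(a^{(n)})$ does not depend on $n$, and
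\[
E_N\le\gamma_{K'}(a)\le C_1D\ln t .
\]
This contradicts (\ref{eq:ind}) for large $t$ and completes the proof.\hfill\IEEEQED

\end{document}
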